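# Weak Symmetry from Autonomous Errors: The Indecomposable and Compact Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error between two trajectories of a group affine system evolves independently of the trajectories themselves, and invariant filtering rests on this property. We ask whether such an "autonomous error" can occur without symmetry, when neither a group structure nor the form of the error is given. We answer this question for two classes of controllable systems. First, a complete system on a simply connected manifold that admits no local cascade decomposition has an autonomous error if and only if it is group affine or belongs to one of three families built from the octonions, in dimensions 7, 7, and 14. Second, for any controllable system on a compact manifold, an autonomous error forces a nontrivial locally free weak symmetry on the universal cover, unless the lifted system is octonionic on a product of seven-spheres. The octonionic systems have a globally defined autonomous error but no such symmetry, even locally. In the compact case, an example shows that "weakly invariant" cannot be strengthened to "group affine".

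## I. Introduction

When two copies of a linear system receive the same input, their difference obeys a closed equation. Invariant systems on Lie groups share this property if the difference is replaced by the group error $\hat x^{-1}x$ [1]. Barrau and Bonnabel [2] showed that this error is autonomous exactly for the *group affine* systems, and used this to prove local stability of the invariant extended Kalman filter. Welde and van Goor [3] recently explained group affine dynamics as the simply transitive case of a relaxed symmetry, *weak invariance*. With Link, they extended this notion to control systems and factored suitable weak symmetries out of the error dynamics [4]. All of these results start from a group. They leave open whether a different error, unrelated to any group, could bring the same benefit to other systems.

Several works approach this converse question. Systems generating finite-dimensional Lie algebras of complete vector fields can be realized on homogeneous spaces [5]. Among controllable systems, they are exactly those admitting a synchronous observer, whose state space may be larger than that of the system [6]. Liu and Shen [7] study exact linearization relative to a given connection with parallel torsion, and recover group affine systems in the flat case. In geometry, Cartan and Schouten [8] and Wolf [9] found Lie groups and seven-spheres when classifying flat metric connections with skew torsion. Grigorian [10] studies automorphisms of general parallelisms, and Singhof and Wemmer [11] treat the related topological problem of stable parallelizability of homogeneous spaces. An autonomous error supplies no invariant metric and no evident condition on torsion, so these classifications do not apply to it.

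In this work, we prove two converse theorems in which the error is arbitrary. After preliminaries (Sec. II), we reduce the existence of an autonomous error to a question about representations and exhibit the octonionic examples (Sec. III). We then show (Sec. IV) that, on the universal cover:

- a complete, controllable, indecomposable system with an autonomous error is group affine or octonionic (Theorem 1);
- a controllable system on a compact manifold with an autonomous error has a nontrivial locally free weak symmetry or is octonionic (Theorem 2).

Both conclusions hold even if only the *Jacobian* of the error dynamics is assumed to be independent of the state. We discuss what remains open in Sec. V, and prove the main algebraic lemma in the Appendix.

## II. Mathematical Preliminaries

### A. Control Systems

Let $M$ be a connected smooth manifold of dimension $n\ge1$. A *system* $\dot x=f_u(x)$ is a family of smooth vector fields $f_u\in\mathfrak X(M)$, indexed by an arbitrary set of inputs. Let $\mathfrak g\subset\mathfrak X(M)$ be the Lie algebra they generate. The system is *complete* if each $f_u$ is complete, and *controllable* (as in [6]) if $\mathfrak g$ spans every tangent space. Two systems are *equivalent* if a diffeomorphism carries one to the other, input by input.

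The *isotropy algebra* at $x$ is $\mathfrak h_x=\{X\in\mathfrak g:X(x)=0\}$. Fix $o\in M$ and write
$$\mathfrak h=\mathfrak h_o,\qquad \mathfrak m=\mathrm T_oM .$$
For $Y\in\mathfrak h$ and any vector field $Z$, the vector $[Y,Z](o)$ depends only on $Z(o)$. This makes $\mathfrak m$ an $\mathfrak h$-module, isomorphic to $\mathfrak g/\mathfrak h$ if the system is controllable.

**Fact 1** (Palais [12]). *Let $f$ be complete and controllable, with $\dim\mathfrak g<\infty$. Then $\mathfrak g$ integrates to a transitive action of a simply connected Lie group $G$. The universal cover of $M$ is $G/H$, where $H$ is the closed connected subgroup with Lie algebra $\mathfrak h$.*

In this situation, all isotropy algebras are conjugate and $\mathfrak h$ contains no nonzero ideal of $\mathfrak g$. The lift of $f$ to $G/H$ is determined by $(\mathfrak g,\mathfrak h)$ and the map $u\mapsto f_u$.

A system is *indecomposable* if there is no chart $(y,z)\in\mathbb R^k\times\mathbb R^{n-k}$, with $0<k<n$, in which $\dot y$ depends only on $(y,u)$. Under the hypotheses of Fact 1, this holds exactly when $\mathfrak h$ is a maximal subalgebra. Indeed, an intermediate subalgebra defines a $G$-invariant foliation of $G/H$, whose foliation charts have this form. Conversely, in such a chart, the elements of $\mathfrak g$ whose $y$-component vanishes at $x$ form a subalgebra strictly between $\mathfrak h_x$ and $\mathfrak g$.

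### B. Weak Invariance

Let $\Phi$ be an action of a connected Lie group $K$ on $M$, and let $\mathfrak a\subset\mathfrak X(M)$ be its algebra of infinitesimal generators. A vector field $X$ is *weakly $\Phi$-invariant* if its residual $\Phi_k^*X-X$ lies in $\mathfrak a$ for all $k\in K$ [3], [4]. This is equivalent to
$$[X,\mathfrak a]\subset\mathfrak a. \tag{1}$$
Necessity follows by differentiating at the identity. For sufficiency, the elements $k$ with residual in $\mathfrak a$ form a subgroup, which contains every $\exp\xi$ because
$$\Phi_{\exp\xi}^*X-X=\int_0^1\Phi^*_{\exp t\xi}[\xi_M,X]\,\mathrm dt .$$

We call $\Phi$ a *weak symmetry* of $f$ if every $f_u$ is weakly $\Phi$-invariant. It is *nontrivial* if $\dim K>0$, and *locally free* if its stabilizers are discrete. The last requirement matters: the action in Fact 1 is always a weak symmetry, but it is local freeness that makes the cascade of [3, Thm. 2], with its group affine driven subsystem, available near each point.

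**Fact 2** ([3, Cor. 1]). *The group affine vector fields on a Lie group are exactly those that are weakly invariant under left translation.*

### C. Lie Algebras and Modules

All modules are finite-dimensional, and $V^{\mathfrak q}$ denotes the subspace of $V$ annihilated by $\mathfrak q$. A module is *orthogonal* if it carries an invariant nondegenerate symmetric bilinear form. A subalgebra is *reductive in* $\mathfrak g$ if it acts completely reducibly on $\mathfrak g$.

**Fact 3** ([13, Ch. VIII, §10]). *A maximal proper subalgebra of a semisimple Lie algebra $\mathfrak g$ of characteristic zero is either parabolic or reductive in $\mathfrak g$.*

**Lemma 1.** *Let $\mathfrak g=\bigoplus\mathfrak g_i$ with each $\mathfrak g_i$ simple, and let $0\ne\mathfrak k_i\subset\mathfrak g_i$ be subalgebras. Let $V$ be a $\mathfrak g$-module with $V^{\mathfrak g}=0$ and $\mathfrak k_i\mathfrak k_jV=0$ for $i\ne j$. Then $V=\bigoplus V_i$, where $V_i=\mathfrak g_iV$ is annihilated by $\mathfrak g_j$ for all $j\neq i$.*

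*Proof.* The $\mathfrak g_i$-module $\mathfrak k_jV$ is annihilated by $\mathfrak k_i$, hence by the simple algebra $\mathfrak g_i$. Therefore the $\mathfrak g_j$-module $\mathfrak g_iV$ is annihilated by $\mathfrak k_j$, hence by $\mathfrak g_j$. Complete reducibility gives the direct sum. ∎

## III. Autonomous Errors

In this section, we define autonomous errors without reference to a group, restate the definition algebraically, and construct the exceptional systems.

### A. Errors and Frames

**Definition 1.** An *error function* is a smooth map $e$ from a neighborhood of the diagonal of $M\times M$ to $\mathbb R^n$ such that, for every $x$, we have $e(x,x)=0$ and the map
$$\omega_x:=\mathrm d\big(e(x,\cdot)\big)_x:\mathrm T_xM\to\mathbb R^n$$
is invertible. It is *autonomous* if there are vector fields $F_u$ near $0\in\mathbb R^n$ such that, near the diagonal,
$$\mathrm de\big(f_u(\hat x),f_u(x)\big)=F_u\big(e(\hat x,x)\big).$$

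Thus $\dot e=F_u(e)$ along nearby trajectories with a common input. Errors valued in an $n$-manifold, such as $\hat x^{-1}x$, are included by taking a chart. The following proposition is elementary. Its construction by flows of a frame also appears in [10].

**Proposition 1.** *For any system $f$, the following are equivalent.*

- *(a) There is an autonomous error.*
- *(b) There is an error function whose dynamics, linearized at $e=0$, do not depend on $\hat x$.*
- *(c) There is a global frame whose real span $V\subset\mathfrak X(M)$ satisfies $[f_u,V]\subset V$ for all $u$.*

*In this case $\dim\mathfrak g\le n^2+n$, and $V$ is a $\mathfrak g$-module with*
$$V\cong\mathfrak m\quad\text{as }\mathfrak h\text{-modules}. \tag{2}$$

*Proof.* Let $\tau_t$ be the local flow of $f_u$. Differentiating $\frac{\mathrm d}{\mathrm dt}\big|_{0}\,e(\tau_t\hat x,\tau_tx)$ in $x$ at $\hat x$ gives $(\mathcal L_{f_u}\omega)_{\hat x}$. Hence (b) says that
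$$\mathcal L_{f_u}\omega=A_u\omega \tag{3}$$
for constant matrices $A_u$, and (a) implies (b) with $A_u=\mathrm dF_u(0)$. For any coframe $\omega$, the fields $E_v=\omega^{-1}v$, $v\in\mathbb R^n$, satisfy $(\mathcal L_{f_u}\omega)(E_v)=-\omega([f_u,E_v])$. So (3) is equivalent to $[f_u,E_v]=-E_{A_uv}$, and (b) implies (c).

Given (c), let $\omega$ be the dual coframe, so that (3) holds. Let $\operatorname{Exp}(x,v)$ be the time-one flow of $E_v$ from $x$. By the inverse function theorem, $x=\operatorname{Exp}(\hat x,e(\hat x,x))$ defines an error function. By (3), $\tau_t$ carries $E_v$ to $E_{\exp(tA_u)v}$, so
$$\tau_t\operatorname{Exp}(\hat x,v)=\operatorname{Exp}\big(\tau_t\hat x,\exp(tA_u)v\big).$$
Hence $\dot e=A_ue$, which proves (a).

The Jacobi identity gives $[\mathfrak g,V]\subset V$, and evaluation at $o$ gives (2). The zero set of a field commuting with $V$ is preserved by the local flows of $V$, so it is open and closed. Thus $X\mapsto(X(o),\operatorname{ad}X|_V)$ is injective on $\mathfrak g$, which gives the dimension bound. ∎

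**Proposition 2.** *A complete controllable system on a simply connected manifold has an autonomous error if and only if $\dim\mathfrak g<\infty$ and the $\mathfrak h$-module $\mathfrak m$ extends to a $\mathfrak g$-module.*

*Proof.* Necessity is Proposition 1. Conversely, integrate the extension to a $G$-module $V$. Since $H$ is connected, there is an $H$-equivariant isomorphism $\theta:V\to\mathrm T_oM$. Then
$$E_v(g\cdot o)=\mathrm dg\big(\theta(g^{-1}v)\big)$$
is well defined, $v\mapsto E_v(x)$ is an isomorphism at every $x$, and $g_*E_v=E_{gv}$. Differentiating in $g$ gives condition (c). ∎

### B. Octonionic Systems

Let $\mathbb O$ denote the real division octonions, the split octonions, or the complex octonions, with bilinear norm form $\langle\cdot,\cdot\rangle$. The quadric $S=\{x:\langle x,x\rangle=1\}$ is simply connected, being diffeomorphic to $S^7$, $S^3\times\mathbb R^4$, or $\mathrm TS^7$ respectively. We use the following standard facts [14], [15].

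For imaginary $a$ and $b$, the left multiplications satisfy $L_aL_b+L_bL_a=-2\langle a,b\rangle$. Consequently, the commutators $[L_a,L_b]$ span a Lie algebra $\mathfrak{spin}(\mathbb O)$, and there is an isomorphism $\rho:\mathfrak{spin}(\mathbb O)\to\mathfrak{so}(\operatorname{Im}\mathbb O)$ with
$$[X,L_c]=L_{\rho(X)c}\qquad(c\in\mathbb O), \tag{4}$$
where $\rho(X)1=0$. The linear vector fields of $\mathfrak{spin}(\mathbb O)$ are tangent to $S$ and span its tangent spaces. The isotropy algebra at $1$ is $\operatorname{Der}\mathbb O$, of type $G_2$, and it acts irreducibly on $\mathrm T_1S=\operatorname{Im}\mathbb O$.

**Definition 2.** An *octonionic system with $r$ factors* is a system $\dot x_i=X_{i,u}x_i$ on the product of $r$ copies of $S$, such that the tuples $(X_{1,u},\dots,X_{r,u})$ generate $\mathfrak{spin}(\mathbb O)^{\oplus r}$ over $\mathbb R$.

An example on $S^7$ is $\dot x=\sum_{i<j}u_{ij}\,\mathbf e_i(\mathbf e_jx)$, where $\mathbf e_1,\dots,\mathbf e_7$ are the imaginary units. Systems with one factor are indecomposable, because $\mathfrak m$ is irreducible.

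**Proposition 3.** *An octonionic system has a globally defined autonomous error. It has no nontrivial locally free weak symmetry, even infinitesimally on an open set. In particular, it is not locally equivalent to a group affine system.*

*Proof.* In each factor, set $\varepsilon=x\hat x^{-1}\in S$. Alternativity gives $x=L_\varepsilon\hat x$. Differentiating, we find $\dot\varepsilon\,\hat x=[X_u,L_\varepsilon]\hat x$, so (4) yields
$$\dot\varepsilon=\rho(X_u)\,\varepsilon .$$

Now let $\mathfrak a\ne0$ be a Lie algebra of vector fields on an open set, normalized by $\mathfrak g$, whose nonzero elements vanish nowhere. We may take the set to be a connected product neighborhood of $o$. Evaluation embeds $\mathfrak a$ in $\mathfrak m$ as an $\mathfrak h$-module, and $\mathfrak m^{\mathfrak h}=0$.

Lemma 1, applied with the isotropy algebras of the factors, gives $\mathfrak a=\bigoplus\mathfrak a_i$. Each $\mathfrak a_i$ is the centralizer in $\mathfrak a$ of the other summands of $\mathfrak g$, so it is a subalgebra. Its elements are tangent to the $i$th factor, being fixed by the isotropy algebras of the others, and they are constant along the other factors. We may therefore assume $r=1$.

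Then $\dim\mathfrak a=n$, and $\mathfrak g$ acts faithfully and irreducibly on $\mathfrak a$ by derivations. Derivations preserve the radical and the derived algebra, so $\mathfrak a$ is semisimple or abelian. It cannot be semisimple, since then $\dim\operatorname{Der}\mathfrak a=n<3n=\dim\mathfrak g$.

If $\mathfrak a$ is abelian, choose coordinates in which it consists of the constant fields. Then $\mathfrak g$ consists of affine fields, which have a common zero $c\in\mathbb R^n$ by Whitehead's lemma. Controllability gives $c\ne o$. The Euler field centered at $c$ commutes with $\mathfrak g$ and is nonzero at $o$, contradicting $\mathfrak m^{\mathfrak h}=0$. ∎

## IV. Weak Symmetry of Systems with Autonomous Errors

Both converse theorems rest on the following lemma, which is proved in the Appendix.

**Lemma 2.** *Let $\mathfrak s$ be a complex simple Lie algebra, $\mathfrak q$ a subalgebra reductive in $\mathfrak s$, and $\mathfrak k$ an ideal of $\mathfrak q$ with $0\ne\mathfrak k\ne\mathfrak s$. Let $V$ be an $\mathfrak s$-module. Suppose that:*

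1. *$\mathfrak s^{\mathfrak q}\subset\mathfrak k$ and $V^{\mathfrak q}=0$;*
2. *$\mathfrak s/\mathfrak k\cong V\oplus\mathbb C^t$ as $\mathfrak k$-modules, where $t\ge0$ and $\mathbb C^t$ is trivial;*
3. *either $t=0$ or $V$ is orthogonal.*

*Then $\mathfrak s=\mathfrak{so}_7$, $\mathfrak k$ has type $G_2$, $V=\mathbb C^7$, and $t=0$.*

**Remark 1.** Suppose that a real triple $(\mathfrak g,\mathfrak h,V)$ has this complexification. Then $\mathfrak h$ is a real form of $G_2$, so $\mathfrak h=\operatorname{Der}\mathbb O$ for the division or split octonions, and $V\cong\operatorname{Im}\mathbb O$. Moreover, $\mathfrak g$ is the orthogonal algebra of a quadratic form on $V$. This form is $\mathfrak h$-invariant, hence proportional to the norm. Thus $(\mathfrak g,\mathfrak h)\cong(\mathfrak{spin}(\mathbb O),\operatorname{Der}\mathbb O)$.

### A. Indecomposable Systems

**Theorem 1.** *Let $f$ be a complete, controllable, indecomposable system on a simply connected manifold. Then $f$ has an autonomous error if and only if it is equivalent to one of the following:*

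1. *an affine system $\dot x=A_ux+b_u$ on $\mathbb R^n$;*
2. *a system $\dot x=\mathrm d\mathrm R_x(\xi_u)+\mathrm d\mathrm L_x(\eta_u)$ on a simply connected simple Lie group;*
3. *an octonionic system with one factor, on $S^7$, $S^3\times\mathbb R^4$, or $\mathrm TS^7$.*

*In particular, if $n\notin\{7,14\}$, then $f$ has an autonomous error if and only if it is group affine for some Lie group structure on $M$.*

*Proof.* The first two families are group affine, so the right-invariant fields satisfy Proposition 1(c). The third is covered by Proposition 3.

Conversely, let $V$ be as in Proposition 1. Then Fact 1 applies and $\mathfrak h$ is maximal. We distinguish cases according to the structure of $\mathfrak g$, beginning with the classical reduction for primitive actions (cf. [16]).

*Case 1: $\mathfrak g$ is not simple* (including $\mathfrak g$ abelian). By maximality, every nonzero ideal $\mathfrak a$ satisfies $\mathfrak a+\mathfrak h=\mathfrak g$. If there is a nonzero abelian ideal $\mathfrak a$, then $\mathfrak a\cap\mathfrak h$ is normalized by $\mathfrak a+\mathfrak h=\mathfrak g$, so it is zero. Otherwise $\mathfrak g$ is semisimple, and $\mathfrak g=\mathfrak a\oplus\mathfrak b$ with $\mathfrak a$ simple and $\mathfrak b\ne0$. Then $\mathfrak a\cap\mathfrak h$ is normalized by $\mathfrak b+\mathfrak h=\mathfrak g$, so it is again zero.

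In both situations, the simply connected group $K$ of $\mathfrak a$ acts with open orbits and discrete stabilizers. The orbit map $K\to M$ is therefore a covering, hence a diffeomorphism. By (1) and Fact 2, $f$ is group affine on $K$. If $\mathfrak a$ is abelian, we obtain the first family. If $\mathfrak a$ is simple, its derivations are inner. Thus $f_u$ is the sum of an element of $\mathfrak a$ and a field commuting with $\mathfrak a$, and we obtain the second family.

In the remaining cases $\mathfrak g$ is simple. Then $\mathfrak h$ is nonzero and equals its normalizer, so
$$\mathfrak g^{\mathfrak h}\subset\mathfrak h,\qquad V^{\mathfrak h}\cong\mathfrak m^{\mathfrak h}=0 .$$
Every element of $\mathfrak g$ has trace zero on $V$, so by (2) every element of $\mathfrak h$ has trace zero on $\mathfrak g/\mathfrak h$. This fails for proper parabolic subalgebras. By Fact 3, $\mathfrak h$ is reductive in $\mathfrak g$.

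*Case 2: $\mathfrak g_{\mathbb C}$ is simple.* Apply Lemma 2 to $\mathfrak g_{\mathbb C}$ and $V_{\mathbb C}$, with $\mathfrak k=\mathfrak q=\mathfrak h_{\mathbb C}$ and $t=0$. By Remark 1 and Fact 1, $f$ is octonionic on $S^7$ or $S^3\times\mathbb R^4$.

*Case 3: $\mathfrak g$ is a complex simple algebra viewed over $\mathbb R$.* Here $\mathfrak g_{\mathbb C}=\mathfrak g\oplus\bar{\mathfrak g}$, and the subalgebra $\mathfrak h+i\mathfrak h$ equals $\mathfrak g$ or $\mathfrak h$.

Suppose it equals $\mathfrak g$. Then $\mathfrak h\cap i\mathfrak h$ is an ideal, hence zero, and $\mathfrak h$ is a real form of $\mathfrak g$. By (2), $V_{\mathbb C}\cong\mathfrak h_{\mathbb C}$ is irreducible under $\mathfrak h_{\mathbb C}$. So $V_{\mathbb C}=V_1\otimes V_2$ for irreducible modules of the two summands of $\mathfrak g_{\mathbb C}$. Conjugation exchanges the summands, so $\dim V_1=\dim V_2>1$. However, $\mathfrak h_{\mathbb C}$ projects isomorphically onto each summand, and a tensor product of two nontrivial modules of a simple algebra is reducible. This is a contradiction.

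Thus $\mathfrak h$ is a complex subalgebra, with $\mathfrak h_{\mathbb C}=\mathfrak h\oplus\bar{\mathfrak h}$ and $\mathfrak m_{\mathbb C}=\mathfrak m\oplus\bar{\mathfrak m}$. Lemma 1 gives $V_{\mathbb C}=V_1\oplus V_2$. Taking $\bar{\mathfrak h}$-invariants in (2) gives $V_1\cong\mathfrak g/\mathfrak h$ as complex $\mathfrak h$-modules. Lemma 2, with $t=0$, shows that $f$ is octonionic on $\mathrm TS^7$. ∎

### B. Systems on Compact Manifolds

We now drop indecomposability. The conclusion of Theorem 1 then fails, even on compact simply connected manifolds.

**Remark 2.** Let $G=\mathrm{SU}(2)\times\mathrm{SU}(2)$, and let $H$ be the circle of elements $\big(\operatorname{diag}(z,z^{-1}),\operatorname{diag}(z^2,z^{-2})\big)$. Its weights on $\mathfrak m_{\mathbb C}$ are $0,\pm2,\pm4$. These are also its weights on the five-dimensional real irreducible module of the first factor. By Proposition 2, any system on the five-manifold $G/H$ that generates $\mathfrak g$ has an autonomous error. Yet $\pi_2(G/H)=\mathbb Z$, so $G/H$ carries no Lie group structure.

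Weak invariance, which does not require transitivity, is the conclusion that survives.

**Theorem 2.** *Let $f$ be a controllable system on a compact manifold, and suppose that $f$ has an autonomous error. Then its lift to the universal cover satisfies exactly one of the following:*

1. *it has a nontrivial locally free weak symmetry;*
2. *it is equivalent to an octonionic system on $(S^7)^r$ for some $r\ge1$.*

*Proof.* The alternatives are exclusive by Proposition 3. Assume that the first fails. Let $V$ be as in Proposition 1. Since $M$ is compact, $f$ is complete and Fact 1 applies.

*Step 1: consequences of the absence of symmetry.* The group $N_G(H)/H$ acts freely on $G/H$ and commutes with $G$, so it must be discrete. Hence every $\mathfrak h_x$ equals its normalizer, and $V^{\mathfrak h}\cong\mathfrak m^{\mathfrak h}=0$.

An ideal meeting $\mathfrak h$ trivially meets every conjugate of $\mathfrak h$ trivially. By (1), it integrates to a locally free weak symmetry. Hence every nonzero ideal of $\mathfrak g$ meets $\mathfrak h$ nontrivially.

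*Step 2: $\mathfrak g$ is compact and semisimple.* We use a recurrence argument familiar from the Borel density theorem [17]. A basis of $V$ determines a volume form on $M$, which each element of $G$ multiplies by a positive constant. The total volume is finite, so $G$ preserves this form.

Fix $X\in\mathfrak g$ and write $\operatorname{ad}X=T_e+T_h+T_n$ for its real Jordan decomposition. The elliptic, hyperbolic, and nilpotent parts are commuting derivations. With $k=\dim\mathfrak h$, the map $x\mapsto\Lambda^k\mathfrak h_x$ is a continuous equivariant map $M\to\mathbb P(\Lambda^k\mathfrak g)$. By Poincaré recurrence, for a dense set of $x$, the line $\Lambda^k\mathfrak h_x$ is recurrent under $\exp(t\operatorname{ad}X)$.

A recurrent line is preserved by $T_h$ and $T_n$. To see this, divide a trajectory of the linear flow by its leading growth rate $t^j\exp(\lambda t)$. All its limit points are nonzero and lie in $\ker(T_h-\lambda)\cap\ker T_n$. By continuity, $T_h$ and $T_n$ therefore belong to the space $\mathfrak d$ of derivations preserving every $\mathfrak h_x$.

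The space $\mathfrak d$ is stable under conjugation by $\operatorname{Ad}G$. So for $T\in\mathfrak d$ and $Y\in\mathfrak g$, we have $\operatorname{ad}(TY)=[T,\operatorname{ad}Y]\in\mathfrak d$. Then $TY$ normalizes every $\mathfrak h_x$, lies in every $\mathfrak h_x$, and vanishes identically. Thus $\mathfrak d=0$, and the center of $\mathfrak g$ vanishes for the same reason. It follows that for $X\neq0$, the map $\operatorname{ad}X$ is nonzero and semisimple with imaginary spectrum. Hence the Killing form is negative definite.

*Step 3: splitting into simple factors.* Write $\mathfrak g=\bigoplus_{i=1}^r\mathfrak g_i$ with each $\mathfrak g_i$ compact and simple. Let $\mathfrak k_i=\mathfrak h\cap\mathfrak g_i$, and let $\mathfrak q_i$ be the projection of $\mathfrak h$ to $\mathfrak g_i$. Then $\mathfrak k_i$ is an ideal of $\mathfrak q_i$. It is nonzero by Step 1, and it differs from $\mathfrak g_i$ because $\mathfrak h$ contains no nonzero ideal of $\mathfrak g$.

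Since $\mathfrak k_i\mathfrak k_j\mathfrak m=0$ for $i\ne j$, (2) and Lemma 1 give $V=\bigoplus V_i$. The algebra $\mathfrak h$ acts on $V_i$ and on $\mathfrak g_i$ through $\mathfrak q_i$. Therefore Step 1 gives
$$V_i^{\mathfrak q_i}=0,\qquad \mathfrak g_i^{\mathfrak q_i}\subset\mathfrak k_i .$$
As a $\mathfrak k_i$-module, $V$ is the sum of $V_i$ and a trivial module, while $\mathfrak m$ is the sum of $\mathfrak g_i/\mathfrak k_i$ and a trivial module. So $V_i$ and $\mathfrak g_i/\mathfrak k_i$ agree up to trivial summands. Set $t_i=\dim\mathfrak g_i-\dim\mathfrak k_i-\dim V_i$. Since $\dim V=\dim\mathfrak g-\dim\mathfrak h$,
$$\sum_it_i=\dim\mathfrak h-\sum_i\dim\mathfrak k_i\ \ge\ 0. \tag{5}$$

By compactness, $\mathfrak q_i$ is reductive in $\mathfrak g_i$ and $V_i$ is orthogonal. Whenever $t_i\ge0$, Lemma 2 therefore applies to the complexifications and gives $t_i=0$. Thus no $t_i$ is positive, and (5) forces all of them to vanish. Consequently $\mathfrak h=\bigoplus\mathfrak k_i$, and Lemma 2 applies to every factor. By Remark 1, each $(\mathfrak g_i,\mathfrak k_i)$ is the compact octonionic pair. Fact 1 completes the proof. ∎

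## V. Conclusion

We have shown that, for two broad classes of controllable systems, the symmetry assumed in invariant observer design can be recovered from the error dynamics on the universal cover. For complete indecomposable systems, a state-independent error Jacobian forces group affine structure. On compact manifolds, it forces a locally free weak symmetry, which need not be transitive. In both settings, the octonionic systems are the only exceptions.

These results concern the propagation of the error and make no claim about measurement updates. They also leave open whether an analogue of Theorem 2 holds for systems that are both noncompact and decomposable. For complete controllable systems, Proposition 2 reduces that question to one about finite-dimensional Lie algebras.

## Appendix

We prove Lemma 2 by comparing trace forms, a technique used in [18] to study generic stabilizers. All algebras and modules here are complex.

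Normalize the invariant form of a simple algebra so that the coroot $\theta^\vee$ of the highest root has $(\theta^\vee,\theta^\vee)=2$. The *index* $\ell(U)$ of a module $U$ is defined by $\operatorname{tr}_U(xy)=\ell(U)(x,y)$. We use these standard facts [19]:

- The index is the sum of the squares of the positive eigenvalues of $\theta^\vee$, counted with multiplicity. The adjoint module has index $2h^\vee$, where $h^\vee$ is the dual Coxeter number.
- Restriction to a simple subalgebra multiplies all indices by a fixed positive integer $j$.
- Up to duality and trivial summands, the modules of index 1 are the defining modules of $\mathfrak{sl}_m$ and $\mathfrak{sp}_{2m}$.
- Only the classical algebras and $G_2$ have a nontrivial module of index at most 2.

**Fact 4** (cf. [18], [19]). *Up to diagram automorphisms, the nontrivial irreducible modules of dimension less than $\dim\mathfrak s$ are those below. Each is listed as (dimension; index), and $W=\mathbb C^N$ is the defining module.*

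| $\mathfrak s$ | $\dim\mathfrak s$ | $2h^\vee$ | Series | Sporadic |
|---|---|---|---|---|
| $\mathfrak{sl}_N$ | $N^2-1$ | $2N$ | $W$: $(N;1)$. $S^2W$, $N\ge3$: $(\binom{N+1}2;N+2)$. $\Lambda^2W$, $N\ge4$: $(\binom N2;N-2)$ | $\Lambda^3W$ for $N=6,7,8$: $(20;6)$, $(35;10)$, $(56;15)$ |
| $\mathfrak{sp}_N$, $N\ge4$ even | $\binom{N+1}2$ | $N+2$ | $W$: $(N;1)$. $\Lambda^2_0W$: $(\binom N2-1;N-2)$ | $(14;5)$ for $N=6$ |
| $\mathfrak{so}_N$, $N\ge7$ | $\binom N2$ | $2N-4$ | $W$: $(N;2)$ | Spin modules for $N\le14$: $(d;d/4)$, $d=2^{\lfloor(N-1)/2\rfloor}$ |
| $G_2$ | 14 | 8 | | $(7;2)$ |
| $F_4$ | 52 | 18 | | $(26;6)$ |
| $E_6$ | 78 | 24 | | $(27;6)$ |
| $E_7$ | 133 | 36 | | $(56;12)$ |

*There are no such modules for $E_8$.*

*Proof of Lemma 2.* Since $\mathfrak k$ is not an ideal of $\mathfrak s$, we have $V\ne0$. Also $\dim V<\dim\mathfrak s$ and $V^{\mathfrak s}=0$, so every irreducible summand of $V$ appears in Fact 4. Define
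$$\delta=\dim\mathfrak s-\dim V=\dim\mathfrak k+t,\qquad D=2h^\vee(\mathfrak s)-\ell(V).$$

*Step 1: $D>0$.* Every entry $U$ other than $S^2W$ and $\Lambda^3\mathbb C^8$ satisfies $\ell(U)/\dim U\le2h^\vee/\dim\mathfrak s$. This gives $D>0$ unless one of those two modules, or its dual, occurs. If $\Lambda^3\mathbb C^8$ occurs, it is all of $V$ and $D=1$. If $S^2W$ occurs, the remaining summands have total dimension less than $\binom N2$. They are therefore $a$ copies of $W$ or $W^*$, with $a<(N-1)/2\le N-2$, and $D=N-2-a>0$.

*Step 2: the trace identity.* Hypothesis 2 gives
$$\operatorname{tr}_{\mathfrak k}(\operatorname{ad}x\operatorname{ad}y)=D\,(x,y)\qquad(x,y\in\mathfrak k). \tag{6}$$
The decomposition $\mathfrak s=\mathfrak s^{\mathfrak q}\oplus[\mathfrak q,\mathfrak s]$ is orthogonal, so the form is nondegenerate on $\mathfrak s^{\mathfrak q}$. But $\mathfrak s^{\mathfrak q}$ is central in $\mathfrak k$, so (6) shows that the form vanishes on it. Hence $\mathfrak s^{\mathfrak q}=0$. In particular, $\mathfrak q$ and $\mathfrak k$ are semisimple, and $\delta\ge3$. By (6), each simple ideal $\mathfrak k_1$ of $\mathfrak k$ satisfies
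$$2h^\vee(\mathfrak k_1)=jD, \tag{7}$$
where $j\ge1$ is its index in $\mathfrak s$.

*Step 3: two observations for $\mathfrak s=\mathfrak{sl}_N$.* First, $\mathfrak s^{\mathfrak q}=0$ implies that $W$ is irreducible under $\mathfrak q$, hence isotypic under each simple ideal $\mathfrak k_1$ of $\mathfrak k$.

Second, $W$ cannot have index 1 over $\mathfrak k_1$. Otherwise $W$ is the defining module of $\mathfrak k_1$, and since $\mathfrak k\ne\mathfrak s$ we get $\mathfrak k=\mathfrak{sp}_N$ with $N\ge4$. Then $\mathfrak s/\mathfrak k=\Lambda_0^2W$ is irreducible, so $V$ is irreducible of dimension $\binom N2-1$. Fact 4 contains no such module for $\mathfrak{sl}_N$.

*Step 4: $V$ has no sporadic summand.* By Fact 4, the pairs $(\delta,D)$ with $\delta\ge3$ for modules having a sporadic summand are as follows.

| $\mathfrak s$ | $(\delta,D)$ | $\mathfrak s$ | $(\delta,D)$ |
|---|---|---|---|
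| $G_2$ | (7,6) | $\mathfrak{so}_7$ | (13,8), (6,6), (5,6) |
| $F_4$ | (26,12) | $\mathfrak{so}_8$ | (20,10), (12,8), (4,6) |
| $E_6$ | (51,18), (24,12) | $\mathfrak{so}_9$ | (20,10), (11,8), (4,6) |
| $E_7$ | (77,24), (21,12) | $\mathfrak{so}_{10}$ | (29,12)†, (19,10), (13,8), (9,8), (3,6) |
| $\mathfrak{sp}_6$ | (7,3) | $\mathfrak{so}_{11}$ | (23,10)†, (12,8) |
| $\mathfrak{sl}_6$ | (15,6)†, (9,5), (3,4)† | $\mathfrak{so}_{12}$ | (34,12)†, (22,10)†, (10,8) |
| $\mathfrak{sl}_7$ | (13,4)†, (6,3) | $\mathfrak{so}_{13}$ | (14,6)† |
| $\mathfrak{sl}_8$ | (7,1)† | $\mathfrak{so}_{14}$ | (27,8)†, (13,6)† |

By (7), $D$ divides $2h^\vee$ for every simple ideal of $\mathfrak k$. The smallest dimensions of simple algebras with this property are:

| $D$ | 1 | 3 or 6 | 4 | 5 or 10 | 8 | 12 | 18 | 24 |
|---|---|---|---|---|---|---|---|---|
| Dimensions | 3, 8 | 8, 10, 28 | 3, 14 | 21, 24 | 14, 15, 21, 45 | 28, 35 | 52 | 78 |

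In each unmarked case, $\delta$ is less than the least available dimension, contradicting $\dim\mathfrak k\le\delta$.

In each case marked †, $V$ has exactly one sporadic summand. That summand is symplectic for $\mathfrak{sl}_6,\mathfrak{so}_{11},\mathfrak{so}_{12},\mathfrak{so}_{13}$, and is not self-dual for $\mathfrak{sl}_7,\mathfrak{sl}_8,\mathfrak{so}_{10},\mathfrak{so}_{14}$. So $V$ is not orthogonal, and hypothesis 3 gives $\delta=\dim\mathfrak k$. The only marked case in which $\delta$ is a sum of available dimensions is $(3,4)$ for $\mathfrak{sl}_6$. There (7) gives $j=1$, contradicting Step 3.

*Step 5: reduction of the series to four identities.* Fix a simple ideal $\mathfrak k_1$ of $\mathfrak k$, and restrict all modules to the $\mathfrak{sl}_2$ of its highest root. They then become self-dual, so we do not distinguish a summand from its dual. Let $a$ be the number of summands $W$ in $V$. Put $t'=t+1$ for $\mathfrak{sl}_N$ and $t'=t$ otherwise, and let integers denote trivial modules.

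Since $\delta\ge3$, the table below lists every remaining $V$. Its last column is the identity $\mathfrak s=\mathfrak k+V+t$ of $\mathfrak{sl}_2$-modules, after cancellation.

| Case | $(\mathfrak s,V)$ | Identity |
|---|---|---|
| (i) | $(\mathfrak{sl}_N,\ aW)$ | $W\otimes W=\mathfrak k+aW+t'$ |
| (ii) | $(\mathfrak{sp}_N,\ aW)$, $(\mathfrak{sl}_N,\ \Lambda^2W+aW)$ | $S^2W=\mathfrak k+aW+t'$ |
| (iii) | $(\mathfrak{sp}_N,\ \Lambda^2_0W)$, $(\mathfrak{sl}_N,\ 2\Lambda^2W)$ | $S^2W=\mathfrak k+\Lambda^2W$, up to trivial summands |
| (iv) | $(\mathfrak{so}_N,\ aW)$, $(\mathfrak{sl}_N,\ S^2W+aW)$ | $\Lambda^2W=\mathfrak k+aW+t'$ |

Let $\iota$ be the index of $W$ over $\mathfrak k_1$. Let $p\ge1$ be the largest eigenvalue of $\theta^\vee\in\mathfrak k_1$ on $W$, and let $\mu$ be its multiplicity. On $\mathfrak k$, the largest eigenvalue is 2, with multiplicity one.

*Step 6: cases (i)–(iii) are impossible.* The identities show that $2p$ is an eigenvalue on $\mathfrak k$, with multiplicity $\mu^2$, $\binom{\mu+1}2$, or $\mu$ respectively. Hence $p=\mu=1$ and $\iota=1$. By Step 3, $\mathfrak s=\mathfrak{sp}_N$.

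Thus $W=U\oplus U_0$, where $U_0=W^{\mathfrak k_1}$, both summands are symplectic, and $\mathfrak k_1=\mathfrak{sp}(U)$. Both summands are preserved by $\mathfrak q$, and $U_0\ne0$ because $\mathfrak k\ne\mathfrak s$.

In case (iii), $\Lambda^2W$ therefore contains two independent $\mathfrak q$-invariants, so $V^{\mathfrak q}\ne0$, a contradiction. In case (ii), compare the decompositions of $\mathfrak k_1$-modules
$$\mathfrak s=\mathfrak k_1+U\otimes U_0+S^2U_0=\mathfrak k+aU+aU_0+t .$$
The multiplicity of $U$ gives $a=\dim U_0\ge2$. The trivial summands then give $a^2\le\binom{a+1}2$, which is false.

*Step 7: case (iv).* Put $b=N-2-a$. Taking indices and dimensions in the identity gives
$$2h^\vee(\mathfrak k_1)=\iota b,\qquad \dim\mathfrak k=\binom{b+2}2-\binom{a+1}2-t'<\binom{b+2}2. \tag{8}$$
The inequality is strict because $a\ge1$ for $\mathfrak{so}_N$ and $t'\ge1$ for $\mathfrak{sl}_N$.

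Let $p'$ be the second largest eigenvalue of $\theta^\vee$ on $W$, counted with multiplicity. Suppose first that $p'\le0$. Then, as an $\mathfrak{sl}_2$-module, $W$ is $\mathbb C^2$ or $\mathbb C^3$ plus a trivial module.

- For $\mathbb C^2$ we have $\iota=1$. This is excluded for $\mathfrak{sl}_N$ by Step 3, and for $\mathfrak{so}_N$ because $\iota=2j$.
- For $\mathbb C^3$ we have $\iota=4$, and no odd eigenvalue occurs on $\Lambda^2W$, hence none on $\mathfrak k$. This forces $\mathfrak k_1=\mathfrak{sl}_2$. Then (8) gives $b=1$ and $\dim\mathfrak k<3$, which is impossible.

So $p'>0$. The eigenvalue $p+p'$ of $\Lambda^2W$ exceeds $p$, so it must come from $\mathfrak k$. Hence $p=p'=1$ and $\binom\mu2=1$. This gives $\iota=2$ and $h^\vee(\mathfrak k_1)=b$, so $\mathfrak k_1$ is classical or $G_2$, and
$$\dim\mathfrak k_1<\binom{h^\vee(\mathfrak k_1)+2}{2}.$$
This inequality fails for $\mathfrak{so}_m$ with $m\ge5$, for $\mathfrak{sp}_{2m}$ with $m\ge2$, and for $\mathfrak{sl}_m$ with $m\ge4$. Therefore $\mathfrak k_1$ is $\mathfrak{sl}_2$, $\mathfrak{sl}_3$, or $G_2$. In these cases $b=2,3,4$, and (8) gives $\binom{a+1}2+t'\le3,2,1$, respectively.

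In the first two cases $N=a+b+2\le6$, so $\mathfrak s=\mathfrak{sl}_N$. Being isotypic of index 2, $W$ consists of two copies of $U=\mathbb C^2$ or $U=\mathbb C^3$.

- If $U=\mathbb C^3$, then $V$ contains the $\mathfrak k_1$-module $S^2U$ or its dual. Neither occurs in $W\otimes W^*$, contradicting hypothesis 2.
- If $U=\mathbb C^2$, then $\mathfrak q$ lies in the normalizer $\mathfrak{sl}_2\oplus\mathfrak{sl}_2$ of $\mathfrak k_1$. This normalizer preserves a nondegenerate quadratic form on $W=\mathbb C^2\otimes\mathbb C^2$, contradicting $V^{\mathfrak q}=0$.

Thus $\mathfrak k_1$ has type $G_2$. Since $W$ is faithful, $N=a+6\ge7$, which forces $a=1$ and $t'=0$. Hence $\mathfrak s=\mathfrak{so}_7$, $V=\mathbb C^7$, and $t=0$. Finally, (8) gives $\dim\mathfrak k=14$, so $\mathfrak k=\mathfrak k_1$. ∎
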